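\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\fm}{\mathfrak m}
\newcommand{\bone}{\mathbf 1}
\newcommand{\ob}{\bar o}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{The Logarithmic Cost of a Finite Population\\ in Optimal Loss Allocation}
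\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ banks with independent Brownian reserves and a planner who must charge the loss $\alpha$ caused by each default to the banks that are still solvent. Guo and Yan solved the mean-field version of this problem and left its relation to the finite system open. Suppose that the initial reserves are i.i.d., positive and bounded, with mean above $\alpha$, and that the payoff is non-constant, non-decreasing, concave, and $C^2$ near the terminal free boundary. We prove that every policy falls short of the mean-field value by at least $(c+o(1))\log N/N$. The constant $c>0$ is $\alpha/2\pi$ times the total decline of a shadow price of capital. If the mean-field solution is smooth and non-degenerate up to time zero, as it is for a dense set of initial laws, then charging the richest banks attains this bound. In that case we obtain the $N$-bank value to second order, together with a policy that is optimal to that order. Without smoothness at time zero, the same policy is optimal up to $O(N^{-1/2})$, and its cutoffs converge to the free boundary at positive times.
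\end{abstract}

\section{Introduction}

\subsection{The problem and main results}
A rule for sharing default losses is applied to finitely many institutions, whose defaults arrive at irregular times. A mean-field model replaces these arrivals by a smooth flow. We ask what the irregularity costs, and whether a planner who observes every bank can avoid this cost by departing from the mean-field rule. We study both questions in the loss allocation model of Guo and Yan~\cite{GY}.

There are $N$ banks, with reserves
\[
X^i_t=X^i_0+B^i_{t\wedge\tau_i}-L^i_t,\qquad \tau_i=\inf\{t\ge0:X^i_t=0\}.
\]
The $B^i$ are independent Brownian motions and the $X_0^i$ are i.i.d.\ with law $\mu_0$. Each default creates a loss $\alpha>0$, which the planner divides at once among the solvent banks, and $L^i$ is the total charged to bank $i$. A \emph{payoff} is a finite, non-decreasing, concave function $f$ on $[0,\infty)$, normalized by $f(0)=0$. The main example is $f=\bone_{(0,\infty)}$, which counts survivors. Given a horizon $T$, let
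\[
V^N_f:=\sup\,\EE\Big[\frac1N\sum_{i=1}^Nf(X^i_T)\Big],
\]
where the supremum runs over all adapted policies. Let $J^N_f$ be the value of the \emph{cutoff rule}, which raises each loss by capping the largest reserves at a common level. We keep the hypothesis of~\cite{GY} throughout.

\begin{assumption}\label{ass}
The law $\mu_0$ on $[0,\infty)$ has compact support, no atom at zero, and mean $m_0>\alpha$.
\end{assumption}

In the mean-field problem, losses and charges balance in expectation. Guo and Yan prove that its value $V_f$ is attained by reflecting the reserves downward at a deterministic free boundary $\Lambda$. For the finite system they list three open questions \cite[Section~6]{GY}: convergence of the empirical law, identification of the limiting boundary, and asymptotic optimality. We answer these questions and then study the next term in the value.

\paragraph{The value to second order.}
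Let $f$ be a non-constant payoff that is $C^2$ near $\Lambda_T$. A linear backward problem below the free boundary defines a strictly decreasing shadow price $p$ of capital, with $p_T=f'(\Lambda_T)$. Call $\mu_0$ \emph{regular} if the mean-field solution is smooth and non-degenerate up to time zero. The law of the survivors at any positive time is regular, so regular laws are dense. For regular $\mu_0$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:expansion}
V^N_f=V_f-\frac{\alpha\,(p_0-p_T)}{2\pi}\,\frac{\log N}{N}+o\Big(\frac{\log N}{N}\Big),
\end{equation}
and the same expansion for $J^N_f$. Thus a single rule, which uses neither the payoff nor the horizon, is optimal to second order. For the survival payoff $p_T=0$, and the total shortfall is the shadow cost of $(\log N)/2\pi$ extra default losses at time zero.

The inequality ``$\le$'' in \eqref{eq:expansion} does not need regularity. In particular, the convergence rate $1/N$ fails for every initial law in Assumption~\ref{ass}. This happens although the objective and the constraint of the mean-field problem are linear in the law of the controlled path, and its optimizer is unique and smooth at positive times.

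\paragraph{Convergence of the cutoff system.}
For every law in Assumption~\ref{ass}, the default fraction and the empirical call function of the cutoff system converge at rate $N^{-1/2}$. At positive times its cutoffs stay within $O(N^{-1/2}\log^{5/2}N)$ of $\Lambda$ with high probability (Theorem~\ref{thm:lln}). For the payoffs above, the cutoff rule is optimal up to $O(N^{-1/2})$.

The following heuristic explains \eqref{eq:expansion}. Charging a unit of loss at distance $\beta$ from $\Lambda_t$ costs about $|\dot p_t|\beta^2$ more than charging it at $\Lambda_t$. Let $h^N$ and $h$ be the cumulative losses per bank in the finite and mean-field systems. Capital reaches the boundary by diffusion, so recent fluctuations of $h^N$ displace the cutoff by
\[
\beta_t\approx-\frac1{\dot h_t}\int^t\frac{d(h^N_s-h_s)}{\sqrt{2\pi(t-s)}}.
\]
Defaults are locally Poisson, and all time scales between $1/N$ and $1$ contribute equally to the variance. Hence $N\dot h_t\,\EE\beta_t^2\approx\alpha\log N/2\pi$, whatever the default rate. Two difficulties stand between this computation and a proof. An arbitrary policy can move charges between levels and can influence the default times themselves. For the cutoff rule, the error made in linearizing the free boundary problem has the same order as the cost to be computed.

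\paragraph{Organization of the paper.}
Section~\ref{sec:model} formulates the finite problem and states the theorems. Section~\ref{sec:dual} constructs the shadow price and writes the shortfall of any policy as a sum of non-negative terms. Section~\ref{sec:lower} bounds this sum from below. Section~\ref{sec:cutoff} analyzes the cutoff system, and Section~\ref{sec:upper} completes the proof. Section~\ref{sec:further} records what remains open. The Appendix contains estimates for a stochastic convolution.

\subsection{Related literature}

\paragraph{Default contagion and its control.}
The closest work is \cite{GY}. We use its existence and regularity theory, its augmented call function, and its observation that total resources form a martingale. Particle systems in which defaults lower the surviving reserves were studied by Nadtochiy and Shkolnikov~\cite{NS} and by Hambly, Ledger, and S\o jmark~\cite{HLS}. Bailouts for such systems are treated by Cuchiero, Reisinger, and Rigger~\cite{CRR}. Tang and Tsai~\cite{TT} prove that pushing the lowest particle is optimal to leading order in Aldous' ``Up the River'' problem, where a fixed drift is shared. In our problem the budget is random and is generated by the particles, and this produces the correction in \eqref{eq:expansion}.

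\paragraph{Convergence rates in mean-field control.}
For regular controls, convergence of the values was established by Lacker~\cite{Lacker}, and rates are obtained in \cite{CDJS,Munoz}, among other works. The rate is $1/N$ for smooth convex data. Cardaliaguet, Jackson, Mimikos-Stamatopoulos, and Souganidis~\cite{CJMS} recover it without convexity near unique stable optimizers. Logarithmic rates are known in the related vanishing viscosity problem~\cite{CD}, where they come from singularities of the limit. Cardaliaguet, Jackson, and Souganidis~\cite{CJS} prove convergence for drift control with absorption. These results do not cover singular controls subject to a pathwise budget.

\paragraph{Logarithmic costs in random optimization.}
Measuring the regret of a policy by the dual prices of a fluid relaxation is a standard device in online allocation, where logarithmic regret appears in the work of Lueker~\cite{Lueker} and Bray~\cite{Bray}. There the logarithm accumulates as the horizon approaches, while ours is produced at each time by the short scales. In this respect \eqref{eq:expansion} is closer to planar random matching, whose order was found by Ajtai, Koml\'os, and Tusn\'ady~\cite{AKT} and whose constant was established through linearization by Ambrosio, Stra, and Trevisan~\cite{AST}.

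\paragraph{Free boundaries and particle systems.}
Hydrodynamic limits for systems with removal of extremal particles are proved in \cite{CDGP,DFPS,BBNP}. Fluctuations in particle systems for the supercooled Stefan problem are studied in~\cite{BFH}. Our lower bound uses a random version of Fortet's first-passage equation \cite{Fortet,Peskir}. Our upper bound traps the solution between moving translates of the limiting profile. This idea comes from flatness arguments in free boundary theory, such as~\cite{DeSilva}, and translated call functions also serve as barriers in \cite[Proposition~5.2]{GY}.

\section{The Finite-Population Control Problem}\label{sec:model}

We write $a\lesssim b$ or $a=O(b)$ when $|a|\le cb$ with $c$ independent of $N$. The constant may depend on $\alpha,T,\mu_0,f$ and on auxiliary parameters that have been fixed. We always take $N$ large. Let $\Phi$ be the standard Gaussian distribution function, $\overline\Phi:=1-\Phi$, and
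\[
\gamma_v(x):=\frac{e^{-x^2/2v}}{\sqrt{2\pi v}},\qquad k_x(v):=\frac xv\,\gamma_v(x),\qquad \cL:=\partial_t-\frac12\partial_{xx},\qquad r:=\frac{m_0-\alpha}{10}.
\]
For $x>0$, $k_x$ is the density of the Brownian passage time from $x$ to zero. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,r]$ and vanishes on $[2r,\infty)$.

\subsection{Admissible policies and the allocation measure}

A policy is defined on a filtered probability space carrying i.i.d.\ $\cF_0$-measurable variables $X^i_0\sim\mu_0$ and an $N$-dimensional $(\cF_t)$-Brownian motion. The charges $L^i$ start at zero and are constant between defaults. Suppose that a bank reaches zero at time $\sigma$. If $\sum_iX^i_{\sigma-}>\alpha$, the planner chooses $\cF_\sigma$-measurable charges $\Delta L^i_\sigma\in[0,X^i_{\sigma-})$ for the solvent banks, with sum $\alpha$. Otherwise the system \emph{collapses} and all reserves are set to zero. Collapse is exponentially unlikely, so this convention does not affect the results. Before collapse, banks almost surely default one at a time, and never at a prescribed deterministic time. The cutoff rule is
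\[
X^i_\sigma=X^i_{\sigma-}\wedge\kappa_\sigma,\qquad\text{where}\quad\sum_i(X^i_{\sigma-}-\kappa_\sigma)^+=\alpha .
\]
For any policy, set
\[
D_t:=\sum_i\bone_{\{\tau_i\le t\}},\quad h^N_t:=\frac{\alpha D_t}N,\quad \mu^N_t:=\frac1N\sum_i\delta_{X^i_t},\quad C^N(t,x):=\frac1N\sum_i(X^i_t-x)^+ .
\]
The \emph{allocation measure} records when, and at which level, each unit of capital is removed:
\[
A(dt,dx):=\sum_\sigma\sum_i\delta_\sigma(dt)\,\bone_{\{X^i_\sigma<x<X^i_{\sigma-}\}}\,dx .
\]
We have $A(dt,\RR_+)\le\alpha\,dD_t$, with equality before collapse. For $g\in C^{1,2}$, It\^o's formula reads
\begin{equation}\label{eq:ito}
d\sum_ig(t\wedge\tau_i,X^i_t)=\sum_{i:\tau_i>t}\Big[\big(g_t+\tfrac12g_{xx}\big)(t,X^i_t)\,dt+g_x(t,X^i_t)\,dB^i_t\Big]-\int g_x(t,x)\,A(dt,dx).
\end{equation}

Let $R_t:=N^{-1}\sum_i(X^i_0+B^i_{t\wedge\tau_i})$, so that $R_t=C^N(t,0)+h^N_t$ before collapse. Hoeffding's inequality and the exponential martingale inequality give, uniformly over policies,
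\begin{equation}\label{eq:G0}
\PP[G_0^c]\le2e^{-cN},\qquad G_0:=\Big\{\min_{t\le T}R_t>\alpha+5r\Big\}.
\end{equation}
On $G_0$, more than $5rN$ units of capital remain after each loss has been paid. Hence there is no collapse, and the cutoff rule has $\kappa_\sigma\ge5r$.

\subsection{The mean-field flow and the main theorems}

We use the following results of \cite{GY}; see Theorem~3.1, Lemmas~4.3, 4.12 and 4.23, Proposition~4.15, Corollary~4.21, Theorem~4.25 and Remark~4.26 there.

\begin{enumerate}
\item[(M1)] There is a continuous function $\Lambda\ge m_0-\alpha=10r$, independent of the payoff and the horizon, with the following properties. Let $X=X_0+B_{\cdot\wedge\tau}-L$ start from $\mu_0$, be reflected downward at $\Lambda$, and be absorbed at zero at time $\tau$. Let $\mu_t$ be the law of $X_t$, $q_t:=\PP[\tau\le t]$ and $h_t:=\alpha q_t$. Then $\EE L_t=h_t$, and $V_f=\langle f,\mu_T\rangle$ for every payoff $f$.
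\item[(M2)] The call function $C(t,x):=\EE(X_t-x)^+$ is continuous, $C(t,0)=m_0-h_t$, and $\cL C=-\dot h_t\bone_{\{x<\Lambda_t\}}$ for $t,x>0$.
\item[(M3)] For $t>0$, the functions $\Lambda$ and $h$ are smooth, and the restriction of $\mu_t$ to $(0,\infty)$ has a density $u(t,\cdot)$. The function $u$ is smooth on $\{0\le x\le\Lambda_t\}$ and positive on $\{0<x\le\Lambda_t\}$, and $u(t,\Lambda_t)=2\dot h_t$.
\end{enumerate}

\begin{definition}\label{def:regular}
The law $\mu_0$ is \emph{regular} if (M3) holds up to and including $t=0$. A time $t_0\in[0,T)$ is \emph{smooth} if $t_0>0$ or $\mu_0$ is regular.
\end{definition}

\begin{remark}
For any $\mu_0$ and $s>0$, the law $\mu_s(\,\cdot\mid(0,\infty))$ has mean $(m_0-\alpha q_s)/(1-q_s)>\alpha$. By \cite[Lemma~4.2 and Corollary~4.21]{GY}, its flow has boundary $\Lambda_{s+\cdot}$ and density $u(s+\cdot,\cdot)/(1-q_s)$. This law is therefore regular, and it converges to $\mu_0$ in $W_1$ as $s\downarrow0$.
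\end{remark}

The shadow price is obtained from the linear problem
\begin{equation}\label{eq:dual}
\begin{gathered}
w_t+\tfrac12w_{xx}=0\qquad(0<t<T,\ 0<x<\Lambda_t),\\
w(t,\Lambda_t)=0,\qquad \lambda_t=-\tfrac12w_x(t,\Lambda_t),\qquad w(t,0)=2\alpha\lambda_t,\\
\lim_{t\uparrow T}\int_0^{\Lambda_t}(x\wedge y)\,w(t,y)\,dy=f(x)-f'(\Lambda_T)(x-\alpha)\qquad(0<x\le\Lambda_T).
\end{gathered}
\end{equation}
Let $(w,\lambda)$ be the non-negative solution constructed in Proposition~\ref{prop:dual}, and put
\begin{equation}\label{eq:price}
p_t:=f'(\Lambda_T)+\int_t^T\lambda_s\,ds,\qquad c_f:=\frac{\alpha\,(p_0-p_T)}{2\pi}.
\end{equation}

\begin{theorem}[The value to second order]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $f$ be a non-constant payoff that is $C^2$ near $\Lambda_T$. Then $0<c_f<\infty$,
\[
\liminf_{N\to\infty}\frac N{\log N}\big(V_f-V^N_f\big)\ge c_f,\qquad\text{and}\qquad V_f-J^N_f\lesssim N^{-1/2}.
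\]
If, in addition, $\mu_0$ is regular, then
\[
\lim_{N\to\infty}\frac N{\log N}\big(V_f-V^N_f\big)=\lim_{N\to\infty}\frac N{\log N}\big(V_f-J^N_f\big)=c_f .
\]
\end{theorem}

\begin{theorem}[Convergence of the cutoff system]\label{thm:lln}
Under Assumption~\ref{ass}, the cutoff system satisfies
\[
\EE\Big[\sup_{t\le T}|h^N_t-h_t|+\sup_{t\le T,\,x\ge0}|C^N(t,x)-C(t,x)|\Big]\lesssim N^{-1/2}.
\]
For every smooth time $t_0$, with probability $1-O(N^{-10})$,
\[
\sup_{t_0\le t\le T}\Big|\max_iX^i_t-\Lambda_t\Big|\lesssim\frac{(\log N)^{5/2}}{\sqrt N}.
\]
\end{theorem}

At a default time $\max_iX^i_\sigma=\kappa_\sigma$, so the last estimate identifies the limit of the cutoffs.

\section{Shadow Prices and Martingale Identities}\label{sec:dual}

In this section $f$ is any payoff that is $C^2$ near $\Lambda_T$, and the policy is arbitrary. Let $\bar f\ge f$ be the function that agrees with $f$ on $[0,\Lambda_T]$ and continues along its tangent beyond $\Lambda_T$.

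\subsection{The dual problem}

Given a solution of \eqref{eq:dual}, extend $w$ by zero above $\Lambda$ and define
\begin{equation}\label{eq:phi}
\psi(t,x):=\int_x^\infty w(t,y)\,dy,\qquad \widehat\phi(t,x):=\int_0^\infty(x\wedge y)\,w(t,y)\,dy,\qquad \phi(t,x):=p_t(x-\alpha)+\widehat\phi(t,x).
\end{equation}

\begin{proposition}[Construction of the shadow price]\label{prop:dual}
Problem \eqref{eq:dual} has a non-negative solution, smooth on $\{0<t<T,\ 0\le x\le\Lambda_t\}$, with $\lambda\in L^1(0,T)$ and the following properties.
\begin{enumerate}
\item We have $\phi\in C^{1,2}((0,T)\times\RR_+)$, $|\phi|\lesssim1+x$, and $\phi(t,\cdot)\to\bar f$ locally uniformly on $(0,\infty)$ as $t\uparrow T$. Moreover,
\begin{equation}\label{eq:phi-eq}
\phi_t+\tfrac12\phi_{xx}=-\lambda_t(x-\Lambda_t)^+,\qquad \phi_x=p_t+\psi,\qquad\phi(t,0)=-\alpha p_t .
\end{equation}
\item If $f$ is non-constant, then $\lambda_t>0$ and $w(t,x)>0$ for $0<t<T$ and $0\le x<\Lambda_t$.
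\item As $y\downarrow0$, $\psi(t,\Lambda_t-y)=\lambda_ty^2+O(y^3)$, locally uniformly in $t\in(0,T)$. If $t_0$ is smooth, then, for $t_0<t<T$ and $y$ below a fixed threshold,
\[
\lambda_t\lesssim(T-t)^{-1/2},\qquad\psi(t,\Lambda_t-y)\lesssim\min\{y,\,(T-t)^{-1/2}y^2\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Two potentials on the half-line.}
The payoff $g:=\bar f+\alpha p_T\bone_{(0,\infty)}$ can be written as
\[
g(x)=J\bone_{\{x>0\}}+p_Tx+\int(x\wedge a)\,\nu(da),
\]
where $J\ge0$, the measure $\nu\ge0$ lives on $(0,\Lambda_T]$ and has a bounded density near $\Lambda_T$, and $\int a\,\nu(da)<\infty$. For $0\le\lambda\in L^1(0,T)$, set
\begin{align*}
z^g(t,x)&:=2Jk_x(T-t)+\int\big(\gamma_{T-t}(x-a)-\gamma_{T-t}(x+a)\big)\,\nu(da),\\
z^\lambda(t,x)&:=2\alpha\int_t^Tk_x(s-t)\lambda_s\,ds .
\end{align*}
Both functions are non-negative, solve the backward heat equation for $x>0$, and are bounded in a neighborhood of the graph of $\Lambda$. At $x=0$, $z^g$ vanishes, and $z^\lambda$ equals $2\alpha\lambda$ wherever $\lambda$ is continuous. The quantity $p_Tx+\int(x\wedge y)z^g(t,y)\,dy$ is the expectation of $g$ at time $T-t$ under Brownian motion started at $x$ and absorbed at zero. It is therefore at most $g(x)$, and tends to $g(x)$ as $t\uparrow T$. Also,
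\[
\int_0^\infty y\,z^\lambda(t,y)\,dy=\alpha\int_t^T\lambda_s\,ds,\qquad\sup_{x\ge r}z^\lambda(t,x)\lesssim\int_t^T\lambda_s\,ds .
\]

\emph{Step 2: A renewal equation.}
For $z=z^g$ or $z^\lambda$, define
\[
\Pi z(t,x):=z(t,x)-\EE_{t,x}\big[z(\sigma_\Lambda,\Lambda_{\sigma_\Lambda});\ \sigma_\Lambda<\sigma_0\wedge T\big],
\]
where $\sigma_\Lambda$ and $\sigma_0$ are the Brownian hitting times of $\Lambda$ and of zero. Since $z$ is a non-negative local martingale along Brownian paths, $0\le\Pi z\le z$. The function $\Pi z$ solves the backward heat equation, has the boundary values of $z$ at zero, and vanishes on $\Lambda$. By (M3) it is smooth up to $\Lambda$ for $0<t<T$. Its flux $\cJ z(t):=-\frac12\partial_x\Pi z(t,\Lambda_t)$ is smooth and non-negative, and
\[
\frac d{dt}\int_0^{\Lambda_t}(1-\chi)\,\Pi z\,dx=\cJ z(t)+\frac12\int\chi''\,\Pi z\,dx .
\]
Integrating in time and using Step~1, we find
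\[
\int_0^T\cJ z^g\,ds<\infty,\qquad\int_t^T\cJ z^\lambda\,ds\lesssim\int_t^T\!\!\int_s^T\lambda_{s'}\,ds'\,ds .
\]
Hence the series $\lambda:=\sum_n\lambda^{(n)}$, with $\lambda^{(0)}:=\cJ z^g$ and $\lambda^{(n+1)}:=\cJ z^{\lambda^{(n)}}$, converges in $L^1(0,T)$. Its sum solves $\lambda=\cJ z^g+\cJ z^\lambda$, so it is smooth on $(0,T)$. The function $w:=\Pi z^g+\Pi z^\lambda$ satisfies the first two lines of \eqref{eq:dual}.

\emph{Step 3: The stated properties.}
The expectations subtracted in $\Pi$ are bounded and tend to zero pointwise on $(0,\Lambda_T)$ as $t\uparrow T$. Moreover, $\int_{\Lambda_t}^\infty z^g(t,y)\,dy\to0$, because $\nu([\Lambda_T,\infty))=0$. Step~1 now gives $\widehat\phi(t,x)\to g(x)-p_Tx$ and $0\le\widehat\phi\le g+\alpha\|\lambda\|_1$. This proves the terminal condition, the bound on $\phi$, and the convergence to $\bar f$, which is locally uniform by concavity. An integration by parts gives
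\[
\widehat\phi_t=\lambda_t(x\wedge\Lambda_t)+\tfrac12w(t,x)-\tfrac12w(t,0),
\]
and \eqref{eq:phi-eq} follows since $\widehat\phi_{xx}=-w$.

If $f$ is non-constant, then $g(\Lambda_T)-p_T\Lambda_T>0$, so $w(t,\cdot)\not\equiv0$ for all $t$ near $T$. The strong maximum principle and the Hopf lemma give item~2. The first claim of item~3 is Taylor's formula. Finally, $w$ is bounded near $\Lambda$ and vanishes on it. The boundary gradient estimate in cylinders of radius comparable to $\sqrt{T-t}$ yields $w(t,\Lambda_t-y)\lesssim\min\{1,y(T-t)^{-1/2}\}$ for $t>t_0$, which proves the rest.
\end{proof}

\subsection{The regret identity}

For an interval $I\subset(0,T)$, define
\begin{equation}\label{eq:regret}
\cR(I):=N\int_I\lambda_t\,C^N(t,\Lambda_t)\,dt+\int_{I\times\RR_+}\psi\,dA,\qquad \cR:=\cR((0,T))+\sum_i(\bar f-f)(X^i_T).
\end{equation}
All terms are non-negative. They penalize capital that is left above $\Lambda$ and capital that is taken below it.

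\begin{proposition}[Regret identity]\label{prop:regret}
For every policy there is a centered martingale $M$, with $\EE M_T^2\lesssim N$, such that on $G_0$,
\begin{align}
\sum_{i:\tau_i>t}\phi(t,X^i_t)&=N\int_{(0,\infty)}\phi(t,x)\,\mu_t(dx)+M_t-\cR((0,t]),\qquad0<t<T,\label{eq:regret-t}\\
\sum_if(X^i_T)&=NV_f+M_T-\cR.\label{eq:regret-T}
\end{align}
Off $G_0$, both identities hold up to $O(N)$. Consequently $\EE\cR^2\lesssim N^2$ and, uniformly over policies,
\begin{equation}\label{eq:regret-mean}
N\,\EE\langle f,\mu_T-\mu^N_T\rangle=\EE\cR+o(1),\qquad N\,\EE\langle\widehat\phi(t,\cdot),\mu_t-\mu^N_t\rangle=\EE\cR((0,t])+o(1).
\end{equation}
\end{proposition}

\begin{proof}
Fix $[s,t]\subset(0,T)$. By \eqref{eq:phi-eq}, the increment of $Z^i:=\phi(\cdot\wedge\tau_i,X^i)$ from time $s$ is a continuous square-integrable martingale $M^i$ minus a non-decreasing process $K^i$. The variable $Z^*:=\sup|Z^i|\lesssim1+\sup|B^i|$ is bounded in $L^2$, and $K^i_t\le2Z^*+|M^i_t|$. It\^o's formula for $(Z^i)^2$ gives
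\[
\EE\langle M^i\rangle_t\le\EE(Z^*)^2+2\EE[Z^*K^i_t]\le5\|Z^*\|_2^2+2\|Z^*\|_2\big(\EE\langle M^i\rangle_t\big)^{1/2}.
\]
Thus $\EE\langle M^i\rangle_t\lesssim1$, uniformly in $s$ and $t$. Let $s\downarrow0$ along a sequence on which the concave functions $\phi(s,\cdot)$ converge locally uniformly on $(0,\infty)$, with limit $\phi_0$. Formula \eqref{eq:ito} then yields
\[
\sum_{i:\tau_i>t}\phi(t,X^i_t)=N\langle\phi_0,\mu_0\rangle+M_t-\cR((0,t])+\int_{(0,t]}p_s\big(\alpha\,dD_s-A(ds,\RR_+)\big),
\]
where
\[
M_t:=\sum_i\Big(\phi_0(X^i_0)-\langle\phi_0,\mu_0\rangle+\int_0^{t\wedge\tau_i}\phi_x(s,X^i_s)\,dB^i_s\Big).
\]
The last integral in the first display vanishes on $G_0$ and is always $O(N)$. Apply the same calculation to the process $X$ of (M1). It stays below $\Lambda$, is charged only on $\Lambda$, and satisfies $\EE L=\alpha q$. Hence $\int_{(0,\infty)}\phi(t,\cdot)\,d\mu_t=\langle\phi_0,\mu_0\rangle$. This proves \eqref{eq:regret-t}, and $t\uparrow T$ gives \eqref{eq:regret-T}. Since $f\ge0$, we have $\cR\le|M_T|+O(N)$. To obtain \eqref{eq:regret-mean}, take expectations and use \eqref{eq:G0}, together with $\EE R_t=m_0$ and the identity $\sum_{i:\tau_i>t}(X^i_t-\alpha)=N(R_t-\alpha)$ on $G_0$.
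\end{proof}

\subsection{Weighted default counts}

The next lemma expresses the locally Poisson behavior of defaults in a form that holds for every policy. Let $\xi$ be piecewise Lipschitz on $[0,T]$ and zero afterwards. Set
\[
g(s,x):=\chi(x)\int_0^\infty k_x(v)\,\xi(s+v)\,dv,\qquad g(s,0):=\xi(s),\qquad b:=g_s+\tfrac12g_{xx},
\]
and
\begin{align*}
M^\xi_t&:=\sum_i\Big(g(0,X^i_0)-\langle g(0,\cdot),\mu_0\rangle+\int_0^{t\wedge\tau_i}g_x(s,X^i_s)\,dB^i_s\Big),\\
\widetilde M^\xi_t&:=\sum_i\int_0^{t\wedge\tau_i}(g^2)_x(s,X^i_s)\,dB^i_s .
\end{align*}
Note that $|g|\le\|\xi\|_\infty$ and $d\langle\widetilde M^\xi\rangle\le4\|\xi\|^2_\infty\,d\langle M^\xi\rangle$.

\begin{lemma}[Default martingales]\label{lem:default}
The function $b$ is supported in $\{r\le x\le2r\}$, where $|g|+|b|+|b_x|+|b_{xx}|\lesssim\|\xi\|_1$. Moreover,
\begin{equation}\label{eq:gx}
\sup_x|g_x(s,x)|\lesssim\|\xi\|_1+\int_{(s,T]}(s'-s)^{-1/2}\,|d\xi|(s').
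\end{equation}
For $0\le s<T$, with all time integrals and increments taken over $(s,T]$,
\begin{align}
\int\xi\,dD&=\sum_{i:\tau_i>s}g(s,X^i_s)+\Delta M^\xi+N\int\langle b,\mu^N_t\rangle\,dt-\int g_x\,dA,\label{eq:D1}\\
\Delta\langle M^\xi\rangle&=\int\xi^2\,dD-\sum_{i:\tau_i>s}g^2(s,X^i_s)-\Delta\widetilde M^\xi-2N\int\langle gb,\mu^N_t\rangle\,dt+\int(g^2)_x\,dA.\label{eq:D2}
\end{align}
In particular, with integrals over $(0,T]$,
\begin{align}
\int\xi\,(dD-N\,dq)&=M^\xi_T+N\int\langle b,\mu^N_t-\mu_t\rangle\,dt-\int g_x\,dA,\label{eq:D3}\\
\EE(M^\xi_T)^2&\le\EE\int\xi^2\,dD+\EE\int(g^2)_x\,dA+O\big(N\|\xi\|_1^2\big).\label{eq:D4}
\end{align}
\end{lemma}

\begin{proof}
The integral in the definition of $g$ solves the backward heat equation for $x>0$. The $x$-derivatives of $k_x(v)$ are bounded for $x\in[r,2r]$, uniformly in $v$. This proves the first claim. The same integral equals $-2\int_{(s,T]}\overline\Phi(x/\sqrt{s'-s})\,d\xi(s')$, which gives \eqref{eq:gx}.

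Almost surely no default occurs at one of the finitely many break points of $\xi$. After localization, we may therefore apply \eqref{eq:ito} to $g$ and $g^2$, and this gives \eqref{eq:D1} and \eqref{eq:D2}. For fixed $N$ the martingale $M^\xi$ is bounded, since $g$ and $b$ are bounded and there are at most $N$ jump times. The mean-field process is never charged on the support of $\chi$, so
\begin{equation}\label{eq:D-mf}
\int\xi\,dq=\langle g(0,\cdot),\mu_0\rangle+\int\langle b,\mu_t\rangle\,dt.
\end{equation}
Subtracting gives \eqref{eq:D3}. For \eqref{eq:D4}, take expectations in \eqref{eq:D2} with $s=0$ and use $\EE(M^\xi_0)^2\le N\langle g^2(0,\cdot),\mu_0\rangle$.
\end{proof}

\section{A Lower Bound for Arbitrary Policies}\label{sec:lower}

From now on $f$ is as in Theorem~\ref{thm:main}, so that $0<c_f<\infty$ by Proposition~\ref{prop:dual}. This section proves the following estimate.

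\begin{theorem}[Unavoidable regret]\label{thm:lower}
Under Assumption~\ref{ass}, every sequence of policies satisfies $\liminf_{N}\EE\cR/\log N\ge c_f$.
\end{theorem}

After passing to a subsequence, we may assume throughout the section that
\begin{equation}\label{eq:near-opt}
\EE\cR\lesssim\log N .
\end{equation}

\subsection{Consequences of small regret}

\begin{lemma}[Convergence of nearly optimal systems]\label{lem:weak-lln}
Let $0<t<T$. Then $\EE A((0,t]\times(0,2r])\lesssim\log N$. Moreover, $\EE|\langle g,\mu^N_t-\mu_t\rangle|\to0$ for every smooth $g$ whose derivative has compact support in $(0,\Lambda_t)$.
\end{lemma}

\begin{proof}
Fix $t'\in(t,T)$ and compare $w$ with the solution on $(0,t')\times(0,10r)$ that has terminal value $w(t',\cdot)$ and zero lateral values. This bounds $w$ away from zero on $(0,t]\times[2r,3r]$. Hence $\psi$ is bounded away from zero on $(0,t]\times[0,2r]$, and the first claim follows from \eqref{eq:near-opt}.

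For the second claim, assume $g(0)=0$. For large $m$, the functions $g_\pm:=m\widehat\phi(t,\cdot)\pm g$ are $C^2$, concave, and constant on $[\Lambda_t,\infty)$. They are therefore payoffs. Put $Y_\pm:=\langle g_\pm,\mu^N_t-\mu_t\rangle$. Identity \eqref{eq:regret-T}, with horizon $t$ and payoff $g_\pm$, gives $\EE(Y_\pm)^+\to0$. By \eqref{eq:regret-mean} and \eqref{eq:near-opt}, $\EE[Y_++Y_-]\to0$. Hence $\EE|Y_\pm|\to0$.
\end{proof}

For $\delta>0$, let $y_\delta(t,x)$ be the projection of $x-\Lambda_t$ onto $[-\delta,\delta]$, and set
\[
\fm(dt):=\int y_\delta(t,x)^2\,A(dt,dx).
\]

\begin{lemma}[Regret controls the displacement]\label{lem:quadratic}
Let $\zeta\in C_c^\infty((0,T))$ with $0\le\zeta\le\lambda$. There is $c_\zeta<\infty$ such that, for all small $\delta$,
\[
\EE\int\zeta\,d\fm\le(1+c_\zeta\delta)\,\EE\cR .
\]
In particular, $\EE\fm(I)\lesssim\log N$ for every compact $I\subset(0,T)$.
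\end{lemma}

\begin{proof}
On the support of $\zeta$, $\lambda$ is bounded away from zero. Since $\psi$ is non-increasing in $x$, Proposition~\ref{prop:dual} gives $\zeta y_\delta^2\le(1+c_\zeta\delta)\psi$ for $x<\Lambda_t$. For the charges above $\Lambda$, apply \eqref{eq:ito} to $\zeta(t)j(x-\Lambda_t)$, where $j(y):=\int_0^y(z^+\wedge\delta)^2dz$. We have $j\le\delta^2y^+$, $j'\le\delta y^+$ and $\frac12j''\le y^+$. Therefore
\[
\EE\int_{\{x>\Lambda_t\}}\zeta y_\delta^2\,dA=\EE\int\sum_i\big(\dot\zeta j-\zeta\dot\Lambda j'+\tfrac12\zeta j''\big)(X^i_t-\Lambda_t)\,dt\le(1+c_\zeta\delta)\,N\,\EE\int\lambda_tC^N(t,\Lambda_t)\,dt .
\]
Add the two estimates. For the last claim, choose $\zeta$ positive on $I$ and note that the measures $\fm$ for two values of $\delta$ are comparable.
\end{proof}

\subsection{Default noise forces a displacement}

\begin{proposition}\label{prop:forced}
For $\zeta$ and $\delta$ as in Lemma~\ref{lem:quadratic},
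\[
\liminf_{N\to\infty}\frac1{\log N}\,\EE\int\zeta\,d\fm\ge\frac\alpha{2\pi}\int\zeta(t)\,dt .
\]
\end{proposition}

\begin{proof}
Pass to a subsequence that realizes the lower limit. Let $I\subset(0,T)$ be a compact interval containing the support of $\zeta$. For random variables $Y_t$ indexed by $t\in I$, write $Y_t=\ob(a_N)$ if $\int_I\EE|Y_t|\,dt=o(a_N)$. Set
\[
\varepsilon:=\frac{(\log N)^4}N,\qquad\theta:=\frac1{(\log N)^2},\qquad n:=N\log N .
\]
Then $\varepsilon^{-1/2}\log N=o(\sqrt N)$, and $e^{-c/\theta}$ is smaller than any power of $N$.

Fix a smooth probability density $\vartheta$ supported in $(1,2)$. For $t\in I$ and $s=t-v\in[t-\theta,t]$, define
\[
\Gamma(s,x):=\int\vartheta(a)\,\gamma_v\big(x-\Lambda_t-a\sqrt\varepsilon\big)\,da,\qquad\xi(s):=\Gamma(s,\Lambda_s),\qquad\omega(s):=\Gamma_x(s,\Lambda_s).
\]
Extend $\xi$ and $\omega$ by zero. The function $\Gamma$ solves the backward heat equation, and $|\partial_x^j\Gamma|\lesssim(v+\varepsilon)^{-(j+1)/2}$. Since $|\Lambda_t-\Lambda_s|\lesssim v$,
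\[
\xi\lesssim(v+\varepsilon)^{-1/2},\qquad|\dot\xi|\lesssim(v+\varepsilon)^{-3/2},\qquad\xi(s)=\frac{1+O(\varepsilon/v+v)}{\sqrt{2\pi v}},
\]
and, for a suitable constant $c$,
\[
|\omega(s)|\le\bar\omega(v):=\Big(\int\vartheta(a)\,k_{a\sqrt\varepsilon}(v)\,da+\frac c{\sqrt{v+\varepsilon}}\Big)\bone_{[0,\theta]}(v).
\]
It follows that
\begin{equation}\label{eq:masses}
\int\xi^2\,ds=(1+o(1))\frac{\log N}{2\pi},\qquad\int\bar\omega\,dv=1+o(1).
\end{equation}

\emph{Step 1: A local law of large numbers.}
Let $\tilde\xi$ be $\xi^2$ or $\bar\omega(t-\cdot)$, and apply Lemma~\ref{lem:default} to $\tilde\xi$. In both cases $\tilde\xi\lesssim(v+\varepsilon)^{-1}$, and its derivative is $O((v+\varepsilon)^{-2})$ for $0<v<\theta$. By \eqref{eq:gx}, $\int_I\sup_x|g_x(s,x)|\,dt\lesssim\varepsilon^{-1}$, uniformly in $s$. Lemma~\ref{lem:weak-lln} now gives
\[
\int_I\EE\int|g_x|\,dA\,dt\lesssim\varepsilon^{-1}\log N=o(N).
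\]
Similarly, \eqref{eq:D4} and $D_T\le N$ give
\[
\int_I\EE\big(M^{\tilde\xi}_T\big)^2\,dt\lesssim N\varepsilon^{-1}+\varepsilon^{-2}\log N+N(\log N)^2=o(N^2).
\]
The functions $b(s,\cdot)/\|\tilde\xi\|_1$ are supported in $[r,2r]$ and form a precompact set in the uniform norm. By Lemma~\ref{lem:weak-lln} and dominated convergence, the middle term of \eqref{eq:D3} is $\ob(N\|\tilde\xi\|_1)$. With \eqref{eq:masses}, we obtain
\begin{equation}\label{eq:local-lln}
\int\xi^2\,dD=\frac{\dot q_t}{2\pi}\,n+\ob(n),\qquad\int\bar\omega(t-s)\,dD_s=\dot q_tN+\ob(N).
\end{equation}

\emph{Step 2: The unpredictable part of the defaults.}
Apply \eqref{eq:D1} and \eqref{eq:D2} to $\xi$, starting at time $t-\theta$, and put $\Delta M:=M^\xi_t-M^\xi_{t-\theta}$. On $[t-\theta,t]$ we have $b=O(e^{-c/\theta})$. As in Step~1, the two allocation terms have averaged sizes $O(\varepsilon^{-1/2}\log N)$ and $O(\varepsilon^{-1}\log N)$. They are thus $\ob(\sqrt n)$ and $\ob(n)$, respectively. Since $0\le\xi(s)\le\gamma_{t-s}(0)$, the strong Markov property gives
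\[
g(t-\theta,x)^2\le\Big(\int_0^\theta k_x(v)\gamma_{\theta-v}(0)\,dv\Big)^2=\gamma_\theta(x)^2\lesssim\theta^{-1}\,\overline\Phi\big(x/\sqrt\theta\big).
\]
Charges can only bring a default forward, so
\[
\int_I\EE\sum_{i:\tau_i>t-\theta}g^2(t-\theta,X^i_{t-\theta})\,dt\lesssim\frac1\theta\int_I\EE[D_t-D_{t-\theta}]\,dt\le N .
\]
Taking expectations in \eqref{eq:D2} now shows that $\int_I\EE\Delta\langle M^\xi\rangle\,dt\lesssim n$. Hence $\Delta\widetilde M^\xi$ has averaged size $O(\sqrt{n/\varepsilon})=o(n)$. Altogether,
\begin{equation}\label{eq:innovation}
\int\xi\,dD=Y+\Delta M+\ob(\sqrt n),\qquad\Delta\langle M^\xi\rangle=\frac{\dot q_t}{2\pi}\,n+\ob(n),
\end{equation}
where $Y$ is $\cF_{t-\theta}$-measurable.

\emph{Step 3: A first-passage identity.}
Apply \eqref{eq:ito} on $[t-\theta,t]$ to $g^+(s,x):=\int_0^x\Gamma(s,z)\,dz$. Its drift is $\frac12\Gamma_x(s,0)=O(e^{-c/\theta})$, so
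\[
\int_{(t-\theta,t]\times\RR_+}\Gamma\,dA=\sum_ig^+(t-\theta,X^i_{t-\theta})-\sum_ig^+(t,X^i_t)+M^++o(1),
\]
where $M^+$ is the stochastic integral of $\Gamma$. We have $0\le g^+(t,x)\le\varepsilon^{-1/2}(x-\Lambda_t)^+$. By \eqref{eq:near-opt}, the second sum is therefore $\ob(\sqrt n)$.

For every fixed $\delta'>0$, $\Gamma(s,x)$ is smaller than any power of $N$ when $x\le\Lambda_s-\delta'$. With $I'\subset(0,T)$ a compact neighborhood of $I$, it follows that
\[
\int_I\EE(M^+)^2\,dt\lesssim n\int_{I'}\EE\mu^N_s\big((\Lambda_s-\delta',\infty)\big)\,ds+o(1),
\]
with a constant independent of $\delta'$. By Lemma~\ref{lem:weak-lln}, the upper limit of the last integral is $O(\delta')$. Hence $M^+=\ob(\sqrt n)$.

Finally, Taylor's formula for $|x-\Lambda_s|\le\delta$, and the bounds on $\Gamma$ and $\Gamma_x$ otherwise, give
\[
|\Gamma(s,x)-\xi(s)-\omega(s)y_\delta(s,x)|\lesssim(v+\varepsilon)^{-3/2}\,y_\delta(s,x)^2 .
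\]
The $A$-integral of this remainder has averaged size $O(\varepsilon^{-1/2}\EE\fm(I'))=o(\sqrt n)$. On $G_0$ we have $\int\xi\,dA=\alpha\int\xi\,dD$. Combining these facts with \eqref{eq:G0} and \eqref{eq:innovation}, we arrive at
\begin{equation}\label{eq:fortet}
S_t:=\int\omega\,y_\delta\,dA=Y'-\alpha\,\Delta M+\ob(\sqrt n),
\end{equation}
where $Y'$ is $\cF_{t-\theta}$-measurable.

\emph{Step 4: Conclusion.}
Along a further subsequence, the normalized errors in \eqref{eq:local-lln}--\eqref{eq:fortet} tend to zero in probability for almost every $t\in I$. Fix such a $t$. By the Dambis--Dubins--Schwarz theorem, $\Delta M/\sqrt n-(\dot q_t/2\pi)^{1/2}Z\to0$ in probability, where $Z=Z_N$ is standard Gaussian and independent of $\cF_{t-\theta}$. Adding a constant to a centered Gaussian variable increases its absolute value in stochastic order. Conditioning on $\cF_{t-\theta}$, we get, for every $a>0$,
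\[
\liminf_N\EE\Big[\frac{S_t^2}n\wedge a\Big]\ge\EE\Big[\frac{\alpha^2\dot q_t}{2\pi}Z^2\wedge a\Big].
\]
No estimate of $Y'$ is needed here. By the Cauchy--Schwarz inequality,
\[
S_t^2\le\alpha\int\bar\omega(t-s)\,dD_s\cdot\int\bar\omega(t-s)\,\fm(ds).
\]
Use \eqref{eq:local-lln} and let $a\to\infty$. The default rate cancels, and we obtain
\[
\liminf_N\frac1{\log N}\,\EE\int\bar\omega(t-s)\,\fm(ds)\ge\frac\alpha{2\pi}.
\]
Multiply by $\zeta(t)$ and apply Fatou's lemma. The functions $s\mapsto\int\zeta(t)\bar\omega(t-s)\,dt$ are supported in $I'$ and converge uniformly to $\zeta$. Since $\EE\fm(I')\lesssim\log N$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Combine Lemma~\ref{lem:quadratic} with Proposition~\ref{prop:forced}. Let $\delta\downarrow0$ and then $\zeta\uparrow\lambda$.
\end{proof}

\section{The Cutoff System as a Random Obstacle Problem}\label{sec:cutoff}

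In this section the policy is the cutoff rule, and all pathwise statements refer to the event $G_0$. We use the norm $\|Y\|_*:=\inf\{c>0:\EE e^{|Y|/c}\le2\}$. The maximum of $m$ variables of norm at most one has norm $O(\log(1+m))$.

\subsection{Comparison and the law of large numbers}

Define call functions on the whole line by the same formulas as before, and set
\begin{equation}\label{eq:W}
W(t,x):=\gamma_t*\big(C^N(0,\cdot)-C(0,\cdot)\big)(x)+\frac1N\sum_i\int_0^{t\wedge\tau_i}\Phi\Big(\frac{X^i_s-x}{\sqrt{t-s}}\Big)\,dB^i_s .
\end{equation}
We take the continuous version provided by Lemma~\ref{lem:W}. Put
\[
\Theta:=h^N-h-W,\qquad U:=C^N+\Theta .
\]
Thus $U+h+W$ is the empirical counterpart of the augmented call function of \cite{GY}. Note that $U(0,\cdot)=C(0,\cdot)$ and $U\ge\Theta$.

\begin{lemma}[Pathwise comparison]\label{lem:comparison}
Between default times, $U$ is continuous and $\cL U=-\dot h$ for $x>0$. At a default time $\sigma$, $U(\sigma,\cdot)=\max\{U(\sigma-,\cdot),\Theta(\sigma,\cdot)\}$, and there is no jump on $[0,\kappa_\sigma]$. Consequently, the following holds for continuous functions $U_\pm$ on a region with continuous lateral boundaries.
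\begin{enumerate}
\item If $\cL U_+\ge-\dot h$ and $U_+\ge\Theta$ in the region, and $U_+\ge U$ on its parabolic boundary, then $U_+\ge U$.
\item If $\cL U_-\le-\dot h$ in the region and $U_-\le U$ on its parabolic boundary, then $U_-\le U$.
\end{enumerate}
The same is true on the half-line for functions of linear growth.
\end{lemma}

\begin{proof}
For $\eta\in C_c^\infty((0,\infty))$, apply \eqref{eq:ito} to $y\mapsto\int(y-x)^+\eta(x)\,dx$. Between defaults, this gives
\[
d\langle C^N,\eta\rangle=\frac12\langle C^N,\eta''\rangle\,dt+\frac1N\sum_i\Big(\int_0^{X^i_t}\eta(x)\,dx\Big)dB^i_t .
\]
By the stochastic Fubini theorem, $W$ satisfies the same equation. Hence $C^N-W$ solves the heat equation there. At a default, $C^N$ becomes $(C^N-\alpha/N)^+$ and $h^N$ increases by $\alpha/N$, which is the stated jump rule. Both comparisons follow from the maximum principle by induction over the default times.
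\end{proof}

Write $e(t):=\sup_{x\ge0}|C^N(t,x)-C(t,x)|$. For an interval $I\subset[0,T]$, let $n_I:=1+N\int_I(dt+dq_t)$.

\begin{lemma}[Increments of the loss]\label{lem:increments}
For each interval $I$ there is a variable $\Xi_I$ with $\|\Xi_I\bone_{G_0}\|_*\lesssim1$ such that, for all $s<t$ in $I$,
\[
\big|(h^N_t-h_t)-(h^N_s-h_s)\big|\lesssim\Xi_I\frac{\sqrt{n_I}}N+|I|\int_0^te(v)\,dv .
\]
The constants do not depend on $I$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:default} to $\xi=\bone_{I'}$, where $I'$ is a subinterval of $I$. Write $M:=M^\xi-M^\xi_0$ and $\widetilde M:=\widetilde M^\xi$. The allocation terms vanish on $G_0$, because $\kappa_\sigma\ge5r$. Equations \eqref{eq:D2} and \eqref{eq:D3} give
\[
\langle M\rangle_T\le O(n_{I'})+|M^\xi_0|+|M_T|+|\widetilde M_T| .
\]
Since $g^2\le g$, \eqref{eq:D-mf} bounds the variance of $M^\xi_0$ by $O(n_{I'})$. By Bernstein's inequality, $|M^\xi_0|\lesssim\sqrt{zn_{I'}}+z$ outside an event of probability $2e^{-z}$.

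A continuous martingale starting at zero satisfies $|M_T|\le a\langle M\rangle_T/2+z/a$ outside an event of probability $2e^{-z}$, for any fixed $a>0$. Use this with $a=1/2$ for $M$ and with $a=1/8$ for $\widetilde M$. We obtain $\langle M\rangle_T\lesssim n_{I'}+z$. A third application, with $a=n_{I'}^{-1/2}$, shows that
\[
\|M^\xi_T\bone_{G_0}\|_*\lesssim\sqrt{n_{I'}} .
\]

Now bisect $I$ repeatedly with respect to $dt+dq_t$, until the pieces have $n_{I'}\le2$. The maximum of $|M^\xi_T|\bone_{G_0}$ over generation $j$ has norm $O((j+1)2^{-j/2}\sqrt{n_I})$. Let $\Xi_I\sqrt{n_I}$ be one plus the sum of these maxima. Since $M^\xi_T$ is linear in $\xi$ and
\[
|\langle b,\mu^N_v-\mu_v\rangle|=\Big|\int b_{xx}\,(C^N-C)(v,x)\,dx\Big|\lesssim\|\xi\|_1\,e(v),
\]
\eqref{eq:D3} proves the claim when $s$ and $t$ are grid points. On a smallest piece, \eqref{eq:D3} bounds the increment of $D$ by $O(1)+|M^\xi_T|$. The monotonicity of $D$ and $q$ then covers all $s$ and $t$.
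\end{proof}

Let $\cE_0$ be the Kolmogorov distance between $\mu^N_0$ and $\mu_0$, and set
\[
\cE:=\cE_0+\sup_{t\le T}\big(|h^N_t-h_t|+e(t)\big)+\sup_{t\le T,\,x\ge0}\frac{|W(t,x)|}{1+x}.
\]

\begin{proposition}[Uniform convergence]\label{prop:uniform}
We have $\|\cE\bone_{G_0}\|_*\lesssim N^{-1/2}$.
\end{proposition}

\begin{proof}
Let $\Xi:=\cE_0+\sup|W|/(1+x)+\sup|R-m_0|$. By Lemma~\ref{lem:W} and the inequalities used for \eqref{eq:G0}, $\|\Xi\|_*\lesssim N^{-1/2}$. Put $\Delta_t:=\sup_{s\le t}|h^N_s-h_s|$. At $x=0$ we have $U-C=R-m_0-W$.

On $[0,t]$, apply Lemma~\ref{lem:comparison} to $U_\pm:=C\pm(\Delta_t+\Xi(1+x))$. Use the half-line for $U_+$ and the region $\{x\le\Lambda\}$ for $U_-$; on $\{x\ge\Lambda\}$ we have $U_-\le\Theta\le U$ directly. This gives $|U-C|\le\Delta_t+\Xi(1+x)$. Since $C^N$ is non-increasing in $x$ and $C$ vanishes beyond $\max\Lambda$, we deduce $e(t)\lesssim\Delta_t+\Xi$. Lemma~\ref{lem:increments} with $I=[0,T]$ yields
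\[
\Delta_t\lesssim\Xi_{[0,T]}N^{-1/2}+\Xi+\int_0^t\Delta_s\,ds,
\]
and Gr\"onwall's lemma finishes the proof.
\end{proof}

\subsection{Barriers for a rough obstacle}

Fix a smooth time $t_0$, and let
\[
\cS(t_0):=\{(t,x):t_0\le t\le T,\ |x-\Lambda_t|\le r\},\qquad d\big((t,x),(t',x')\big):=|t-t'|^{1/2}+|x-x'| .
\]
For $Q\subset\cS(t_0)$, we measure the roughness of the obstacle by
\[
K(Q):=\sup_{z,z'\in Q}\frac{|\Theta(z)-\Theta(z')|}{d(z,z')+N^{-1/2}} .
\]
Set $G_1:=G_0\cap\{\cE\le N^{-2/5}\}$. Its complement has probability smaller than any power of $N$.

\begin{lemma}\label{lem:rough}
If $Q\subset\cS(t_0)$ is deterministic and has diameter at most $a$, then, for $z\ge1$,
\[
\PP\Big[G_1,\ \sqrt N\,K(Q)>c\big(z+\log(2+a\sqrt N)\big)\Big]\le e^{-z}.
\]
\end{lemma}

\begin{proof}
Consider a parabolic cube of side $a'\ge N^{-1/2}$, intersected with $\cS(t_0)$. By Lemma~\ref{lem:increments}, Proposition~\ref{prop:uniform} and Lemma~\ref{lem:W}, the oscillation of $\Theta\bone_{G_1}$ on it has norm $O(a'N^{-1/2})$. There is a family of $O((2+a\sqrt N)^3)$ such cubes, with dyadic sides, such that any two points of $Q$ at distance $d$ lie in a common cube of side $O(d+N^{-1/2})$. Take a union bound over this family.
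\end{proof}

By (M3), there is $c_0\in(0,1]$ such that, for $t\ge t_0$ and $0\le y\le2r$,
\begin{equation}\label{eq:nondeg}
\dot h_t\ge c_0,\qquad c_0y\le-C_x(t,\Lambda_t-y)=2\dot h_ty+O(y^2).
\end{equation}
Thus $\sqrt C$ is Lipschitz in $x$ and comparable to $(\Lambda_t-x)^+$ near $\Lambda$. The next lemma shows that each dyadic scale moves the edge of $C^N$ by at most $O(K)$.

\begin{lemma}[Trapping between translates]\label{lem:barrier}
There is a constant $c_1$ with the following property. Let $t_0\le t_1\le t_*\le T$, $0<a\le r$, $\beta\in\RR$ and $N^{-1/2}\le K\le N^{-1/3}$. Put
\[
Q:=\{t_1\le t\le t_*,\ |x-\Lambda_t|\le a\},\qquad d_*:=K\big(1+\log(1+N(t_*-t_1))\big).
\]
Suppose that $K(Q)\le K$, that $|\beta|+c_1d_*\le a/2$, and that
\begin{equation}\label{eq:flat}
|C^N(t,x)-C(t,x-\beta)|\le K\big(\sqrt{t_*-t}+|x-\Lambda_t-\beta|\big)
\end{equation}
on the parabolic boundary of $Q$. Then
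\[
\Big|\sqrt{C^N(t_*,x)}-\sqrt{C(t_*,x-\beta)}\Big|\lesssim d_*,\qquad|x-\Lambda_{t_*}|\le a .
\]
\end{lemma}

\begin{proof}
Let $F(z):=e^{-z^2/2}$ for $z\ge0$ and $F(z):=\sqrt{1+z^2}$ for $z\le0$, so that $F\in C^{1,1}$. With constants $c_2,c_3\ge1$ to be chosen, set $K':=c_2K$, $j:=c_3K'$, and
\[
s(t):=t_*-t+4j^2,\qquad\beta_\pm(t):=\beta\pm j\Big(1+\log\frac{s(t_1)}{s(t)}\Big),\qquad y:=\Lambda_t+\beta_\pm(t)-x,\qquad z:=\frac y{\sqrt s}.
\]
Then $\dot\beta_\pm=\pm j/s$ and $|\beta_\pm-\beta|\le c_2c_3d_*$. With $c_1:=c_2c_3$ we have $|\beta_\pm|\le a/2$, so $|y|\le2r$ on $Q$. Define
\[
U_\pm(t,x):=\Theta_\pm+C(t,x-\beta_\pm(t))\pm K'\sqrt s\,F(z),\qquad\Theta_\pm:=\Theta\big(t_*,\Lambda_{t_*}+\beta_\pm(t_*)\big).
\]
We use $U_+$ on $Q$ and $U_-$ on $Q\cap\{y\ge0\}$.

\emph{Step 1: The differential inequalities.}
A computation gives
\[
\cL\big[\sqrt s\,F(z)\big]=-\frac{F-zF'+F''}{2\sqrt s}+(\dot\Lambda+\dot\beta_\pm)F' .
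\]
For $z>0$, we have $F-zF'+F''=2z^2F\le2z$ and $|F'|\le z$. For $z<0$, we have $F-zF'+F''\le2$ and $|F'|\le1$. Since $j\le\sqrt s/2$ and $s\le T+1$, there is $c_4\ge1$, independent of $c_2$ and $c_3$, such that
\[
\cL\big[\sqrt s\,F\big]\ge-\frac{c_4y}s\quad(y>0),\qquad\cL\big[\sqrt s\,F\big]\ge-\frac{c_4}{2j}\quad(y<0).
\]
On the other hand, $\cL[C(t,x-\beta_\pm)]=-\dot h\bone_{\{y>0\}}-\dot\beta_\pm C_x(t,x-\beta_\pm)$. Choose $c_3:=c_4/c_0$. Then \eqref{eq:nondeg} gives $\cL U_+\ge-\dot h$ on $Q$, and $\cL U_-\le-\dot h$ for $y>0$.

\emph{Step 2: The obstacle and the boundary values.}
On the respective domains, we claim that
\begin{equation}\label{eq:margin}
\pm\big(U_\pm-\Theta_\pm-C(t,x-\beta)\big)\ge\tfrac14K'\big(\sqrt s+|y|\big).
\end{equation}
For $y\le\sqrt s$, this follows from $F(z)\ge(1+|z|)/4$ and the monotonicity of $C$. For $y\ge\sqrt s\ge2j$, the shift is at least $j$. By \eqref{eq:nondeg} it changes $C$ by at least $jc_0(y-j)\ge K'y/2$, which again gives \eqref{eq:margin}.

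Next, $|\beta_\pm(t_*)-\beta_\pm(t)|=j\log(s/4j^2)\le\sqrt s$ and $N^{-1/2}\le\sqrt s$. Hence
\[
|\Theta-\Theta_\pm|\lesssim K\big(\sqrt s+|y|\big)\quad\text{on }Q .
\]
The right-hand side of \eqref{eq:flat} obeys the same bound on the parabolic boundary. Indeed, $|\beta_\pm(t_1)-\beta|=j\le\sqrt s$, and $|y|\ge a/2$ on the lateral sides. The constants in these two bounds do not depend on $c_2$.

For large $c_2$, \eqref{eq:margin} therefore gives $U_+\ge\Theta$ in $Q$, as well as the required ordering of $U_\pm$ and $U$ on the parabolic boundary of $Q$. On $\{y=0\}$ we have $U_-=\Theta_--K'\sqrt s\le\Theta\le U$. Lemma~\ref{lem:comparison} yields $U\le U_+$ on $Q$, and $U\ge U_-$ where $y\ge0$.

\emph{Step 3: Conclusion.}
At time $t_*$ we have $\sqrt s=2j\lesssim K$. Therefore
\[
\pm\big(C^N(t_*,x)-C(t_*,x-\beta_\pm(t_*))\big)\le O\big(K(K+y)\big),\qquad y\ge0 .
\]
Since $C(t_*,x-\beta_\pm(t_*))$ is comparable to $y^2$, the square roots satisfy the same one-sided inequalities with error $O(K)$. These extend to $y<0$ because $C^N$ is non-negative and non-increasing. Finally, replacing $\beta_\pm(t_*)$ by $\beta$ changes $\sqrt C$ by $O(d_*)$.
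\end{proof}

\begin{proposition}[Localization of the edge]\label{prop:local}
Let $t_0$ be smooth. There are a length $\ell=c(\log N)^2/\sqrt N$ and an event $G_2\subset G_1$, with $\PP[G_2^c]\lesssim N^{-10}$, on which $\cE+K(\cS(t_0))\lesssim\log N/\sqrt N$ and, for all $t\in[t_0,T]$,
\begin{equation}\label{eq:local}
0<C^N(t,\Lambda_t-\ell)\lesssim\ell^2,\qquad\max_iX^i_t\le\Lambda_t+O\big(\ell\sqrt{\log N}\big).
\end{equation}
In particular, $\kappa_\sigma>\Lambda_\sigma-\ell$ at every default time $\sigma\ge t_0$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:uniform} and Lemma~\ref{lem:rough}, $\cE+K(\cS(t_0/4))\lesssim\log N/\sqrt N$ with the required probability. Apply Lemma~\ref{lem:barrier} on $\cS(t_0/4)$, with $t_1=t_0/4$, $t_*\ge t_0/2$, $a=r$, $\beta=0$, and $K$ a large multiple of $\log N/\sqrt N$. The bound on $\cE$ gives \eqref{eq:flat} on the lateral sides, and also at time $t_1$ if $t_0>0$. If $t_0=0$, then $C^N(0,\cdot)-C(0,\cdot)$ is $\cE_0$-Lipschitz and vanishes at $\Lambda_0$, so \eqref{eq:flat} holds again. We get $|\sqrt{C^N}-\sqrt C|\lesssim(\log N)^2/\sqrt N$ on $\cS(t_0/2)$. This proves the first part of \eqref{eq:local} for all $t\ge t_0/2$.

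Let $a:=c'\ell$ with $c'$ large, and let $t\ge t_0/2+a^2$. We claim that $\kappa_\sigma\le\Lambda_t+3a$ for some default time $\sigma\in[t-a^2,t]$. If not, $U$ has no jumps on the rectangle $[t-a^2,t]\times[x_0-a,x_0+a]$, where $x_0:=\Lambda_t+2a$. On this rectangle $C^N\lesssim\ell^2$, the oscillation of $\Theta$ is $O(\ell a)$, and
\[
U(s,x)-\tfrac12c_0\big((x-x_0)^2+t-s\big)
\]
is a subsolution of the heat equation. The maximum principle gives $C^N(t,x_0)\le O(\ell^2+\ell a)-c_0a^2/2<0$, a contradiction.

With probability $1-O(N^{-10})$, each $B^i$ oscillates by $O(a\sqrt{\log N})$ on every interval of length $a^2$. All reserves are at most $\kappa_\sigma$ at time $\sigma$, so the second part of \eqref{eq:local} follows. If $t_0=0$ and $t<a^2$, use $X^i_0\le\Lambda_0$ instead.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
The first assertion follows from Proposition~\ref{prop:uniform} and \eqref{eq:G0}, since the supremum in question is bounded in $L^2$. The second follows from \eqref{eq:local}.
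\end{proof}

\subsection{The displacement of the edge}

Let $t_0$ be smooth, put $t_1:=t_0/2$, and take $G_2$ and $\ell$ from Proposition~\ref{prop:local} for the time $t_1$. Set
\[
\rho:=\frac{(\log N)^5}{\sqrt N},\qquad d_N:=\frac{(\log\log N)^2}{\sqrt N}.
\]
On $G_2$, the function $W$ has not been separated from $h^N-h$ in the bound on $K(\cS(t_1))$. However, the proof of Lemma~\ref{lem:rough} applies to each of them. After shrinking $G_2$ by an event of probability $O(N^{-10})$, we may thus assume that
\begin{equation}\label{eq:h-modulus}
\big|(h^N_t-h_t)-(h^N_s-h_s)\big|\lesssim\frac{\log N}{\sqrt N}\big(\sqrt{t-s}+N^{-1/2}\big),\qquad t_1\le s<t\le T .
\end{equation}
In particular, on $G_2$,
\begin{equation}\label{eq:count}
D_t-D_s=(1+o(1))\,N(q_t-q_s)\qquad\text{whenever }t_1\le s\le t-\rho^2 .
\end{equation}
For $t_0+2\rho^2\le t\le T$, define
\[
\xi_t(s):=\frac{\bone_{(t_1,t]}(s)}{\sqrt{2\pi\,((t-s)\vee\rho^2)}},\qquad\beta_t:=-\frac1{\dot h_t}\int\xi_t\,d(h^N-h).
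\]
With the notation $t_v:=(t-v)\vee t_1$, Fubini's theorem gives
\begin{equation}\label{eq:beta}
2\dot h_t\beta_t=\int_{\rho^2}^\infty\frac{(h^N-h)_{t_v}-(h^N-h)_t}{\sqrt{2\pi v^3}}\,dv .
\end{equation}
By \eqref{eq:h-modulus}, $|\beta_t|\lesssim\ell$ on $G_2$.

\begin{proposition}[The edge is a translate of the mean-field edge]\label{prop:edge}
Uniformly in $t\in[t_0+2\rho^2,T]$,
\begin{equation}\label{eq:variance}
N\dot h_t\,\EE\big[\beta_t^2\bone_{G_2}\big]\le(1+o(1))\frac{\alpha\log N}{2\pi}.
\end{equation}
Moreover, there is an event $G(t)\subset G_2$, with $\PP[G_2\setminus G(t)]\lesssim(\log N)^{-10}$, on which
\begin{equation}\label{eq:translate}
\Big|\sqrt{C^N(s,x)}-\sqrt{C(s,x-\beta_t)}\Big|\lesssim d_N,\qquad t-\rho^2\le s\le t,\quad|x-\Lambda_s|\le\rho .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: The second moment.}
Since $\|\xi_t\|_1\lesssim1$, \eqref{eq:D3} gives $N\dot q_t\beta_t=-M^{\xi_t}_T+O(N\cE)$ on $G_0$. The allocation term in \eqref{eq:D4} vanishes on $G_0$ and is always at most $N^2\|\xi_t\|_\infty^2$. Its expectation is therefore negligible. The superlevel sets of $\xi_t^2$ are intervals of length at least $\rho^2$, so \eqref{eq:count} gives
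\[
\EE\int\xi_t^2\,dD\le(1+o(1))\,N\int\xi_t^2\,dq+o(1)\le(1+o(1))\frac{N\dot q_t\log N}{2\pi}.
\]
Together with \eqref{eq:D4} and Proposition~\ref{prop:uniform}, this proves \eqref{eq:variance}.

\emph{Step 2: The event $G(t)$.}
Let $Q'$ be the set of $(s,x)\in\cS(t_1)$ with $0\le t-s\le(\rho\log N)^2$ and $|x-\Lambda_s|\le\rho$. Put
\[
Z_W:=\int_{\rho^2}^\infty v^{-3/2}\,\big|W(t_v,\Lambda_{t_v})-W(t,\Lambda_t)\big|\,dv .
\]
Lemma~\ref{lem:W} and Minkowski's inequality give $\|Z_W\bone_{G_1}\|_*\lesssim N^{-1/2}$. Let $K$ be a large multiple of $\log\log N/\sqrt N$, and define
\[
G(t):=G_2\cap\{\cE+K(Q')+Z_W\le K\}.
\]
The probability estimate follows from Proposition~\ref{prop:uniform} and Lemma~\ref{lem:rough}. We work on $G(t)$ from now on, and note that $\ell^2\lesssim K\rho$.

\emph{Step 3: The linear equation below the edge.}
For $t_1\le s\le t$ and $0\le y\le r$, set $E(s,y):=(U-C)(s,\Lambda_s-\ell-y)$. All cutoffs lie above $\Lambda-\ell$. Hence $E$ is continuous, $E_s=\frac12E_{yy}-\dot\Lambda_sE_y$, and $|E|\lesssim K$. Let $E_0(s):=E(s\vee t_1,0)$. The function
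\[
e^{-\dot\Lambda_sy}E(s,y)-\int_0^\infty k_y(v)\,E_0(s-v)\,dv
\]
vanishes at $y=0$. Both this function and its image under $\partial_s-\frac12\partial_{yy}$ are $O(K)$. Compare it with a multiple of
\[
K\Big(y(2r-y)+\Phi\big(y/\sqrt{s-t_1}\big)-\tfrac12\Big).
\]
If $t_0=0$, the initial values vanish and the term $y(2r-y)$ suffices. In either case,
\begin{equation}\label{eq:poisson}
E(s,y)=\int_0^\infty k_y(v)\,E_0(s-v)\,dv+O(Ky),\qquad t_0\le s\le t .
\end{equation}
By \eqref{eq:local} and the bound on $K(\cS(t_1))$, we have $E_0(s)=\Theta(s,\Lambda_s)+O(\ell^2)$ for $s\ge t_1$. Therefore
\[
|E_0(t-v)-E_0(t)|\lesssim
\begin{cases}
K(\sqrt v+\rho),&v\le(\rho\log N)^2,\\
K\sqrt v\,\log N,&v>(\rho\log N)^2.
\end{cases}
\]
Let $t-2\rho^2\le s\le t$ and $0\le y\le\rho$. Subtract $E_0(t)$ in \eqref{eq:poisson}, and measure the time lag $v$ from $t$. Lags $v\le4\rho^2$ contribute $O(K\rho)$. For larger lags,
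\[
k_y\big(v-(t-s)\big)=\frac y{\sqrt{2\pi v^3}}+O\big(\rho^3v^{-5/2}\big),
\]
and the remainder again contributes $O(K\rho)$. Using \eqref{eq:beta} and $Z_W+\ell^2/\rho\lesssim K$, we conclude that
\begin{align*}
E(s,y)&=E_0(t)+y\int_{\rho^2}^\infty\frac{E_0(t-v)-E_0(t)}{\sqrt{2\pi v^3}}\,dv+O(K\rho)\\
&=\Theta(t,\Lambda_t)+2\dot h_t\beta_ty+O(K\rho).
\end{align*}

\emph{Step 4: From the scale $\rho$ to the edge.}
Let $Q:=\{t-2\rho^2\le s\le t,\ |x-\Lambda_s|\le\rho\}$. On $Q$ we have $\Theta=\Theta(t,\Lambda_t)+O(K\rho)$, and hence
\[
C^N(s,x)-C(s,x)=2\dot h_t\beta_t(\Lambda_s-x)^++O(K\rho).
\]
For $x\le\Lambda_s-\ell$ this is Step~3, and for larger $x$ all three terms are $O(\ell^2)$. By \eqref{eq:nondeg} and $|\beta_t|\lesssim\ell$, the difference $C(s,x-\beta_t)-C(s,x)$ has the same expansion. Thus $|C^N(s,x)-C(s,x-\beta_t)|\lesssim K\rho$ on $Q$.

Apply Lemma~\ref{lem:barrier} with initial time $t-2\rho^2$, any $t_*\in[t-\rho^2,t]$, $a=\rho$, $\beta=\beta_t$, and a multiple of $K$. Since $\log(1+2N\rho^2)\lesssim\log\log N$, the result is \eqref{eq:translate}.
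\end{proof}

\section{Second-Order Optimality of the Cutoff Rule}\label{sec:upper}

\begin{proposition}[Regret after a smooth time]\label{prop:upper}
Under the cutoff rule, for every smooth time $t_0$,
\[
\limsup_{N\to\infty}\frac1{\log N}\,\EE\Big[\cR((t_0,T))+\sum_i(\bar f-f)(X^i_T)\Big]\le\frac{\alpha\,(p_{t_0}-p_T)}{2\pi}.
\]
\end{proposition}

\begin{proof}
Since $\EE\cR^2\lesssim N^2$, the complement of $G_2$ contributes $o(1)$. Near $\Lambda_T$ we have $\bar f(x)-f(x)\lesssim((x-\Lambda_T)^+)^2$. On $G_2$, \eqref{eq:local} therefore bounds the terminal sum by $O(N\ell^3\sqrt{\log N})=o(1)$. By item~3 of Proposition~\ref{prop:dual}, \eqref{eq:local} and \eqref{eq:count}, any subinterval of $(t_0,T)$ of length $O(\rho^2)$ carries regret $O(N\ell^2\rho+N\rho^2\ell)=o(1)$. We may thus discard such an interval at each end. Divide the rest into intervals $I=(t-\rho^2,t]$ with $t_0+2\rho^2\le t\le T-\rho^2$, and set
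\[
\lambda_I:=\sup\big\{y^{-2}\psi(s,\Lambda_s-y):\ s\in I,\ 0<y\le\ell\big\}\ge\sup_I\lambda .
\]
By item~3 of Proposition~\ref{prop:dual} and dominated convergence, $\sum_I\lambda_I\rho^2\to p_{t_0}-p_T$.

On $G(t)$, \eqref{eq:translate} and \eqref{eq:nondeg} give, for all $s\in I$ and all default times $\sigma\in I$,
\[
C^N(s,\Lambda_s)\le(1+o(1))\,\dot h_t\big(\beta_t^++O(d_N)\big)^2,\qquad(\Lambda_\sigma-\kappa_\sigma)^+\le\beta_t^-+O(d_N).
\]
At time $\sigma$ the measure $A$ lives above $\kappa_\sigma$, and $A(I\times\RR_+)=(1+o(1))N\dot h_t\rho^2$ by \eqref{eq:count}. The two terms of \eqref{eq:regret} thus account for the two signs of $\beta_t$, with the same coefficient:
\[
\cR(I)\le(1+o(1))\,\lambda_I\rho^2\,N\dot h_t\big(\beta_t^2+O(d_N|\beta_t|+d_N^2)\big)\qquad\text{on }G(t).
\]
On $G_2\setminus G(t)$, \eqref{eq:local} still gives $\cR(I)\lesssim\lambda_I\rho^2N\ell^2\lesssim\lambda_I\rho^2(\log N)^4$. Since $Nd_N^2=o(\log N)$, Proposition~\ref{prop:edge} yields
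\[
\EE\big[\cR(I)\bone_{G_2}\big]\le(1+o(1))\,\lambda_I\rho^2\,\frac{\alpha\log N}{2\pi},
\]
uniformly in $I$. Summing over $I$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:lower} and \eqref{eq:regret-mean} to policies whose value is within $1/N$ of $V^N_f$. This gives the lower limit. For the cutoff rule, \eqref{eq:regret-mean} and Theorem~\ref{thm:lln} give
\[
\EE\cR((0,T/2])\le2N\,\EE[e(T/2)]\int w(T/2,y)\,dy+o(1)\lesssim\sqrt N .
\]
Proposition~\ref{prop:upper} with $t_0=T/2$ then shows that $V_f-J^N_f\lesssim N^{-1/2}$. If $\mu_0$ is regular, we may take $t_0=0$, and we obtain
\[
\limsup_{N\to\infty}\frac N{\log N}\big(V_f-J^N_f\big)\le c_f .
\]
Since $J^N_f\le V^N_f$, both limits exist and equal $c_f$.
\end{proof}

\section{Remaining Questions}\label{sec:further}

\paragraph{Singular initial laws.}
Theorem~\ref{thm:lower} holds for every law in Assumption~\ref{ass}, and so does Proposition~\ref{prop:upper} for $t_0>0$. To remove regularity from \eqref{eq:expansion}, it would suffice to show that $\limsup_N\EE\cR((0,t_0])/\log N$ tends to zero with $t_0$ under the cutoff rule. For this initial layer we have proved only the bound $O(\sqrt N)$.

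\paragraph{Exact optimality.}
For regular $\mu_0$ and the survival payoff, Theorem~\ref{thm:main} shows that the best policy saves $o(\log N)$ more banks in expectation than the cutoff rule. We do not know whether this difference is bounded, or whether it is zero for every $N$.

\appendix
\section{Appendix}
\subsection*{The stochastic convolution}

\begin{lemma}\label{lem:W}
The field $W$ in \eqref{eq:W} has a continuous version, and
\[
\|\cE_0\|_*+\Big\|\sup_{t\le T,\,x\ge0}\frac{|W(t,x)|}{1+x}\Big\|_*\lesssim N^{-1/2}.
\]
Let $t_0$ be smooth. If $Q\subset\cS(t_0)$ has diameter at most $a$, where $a\ge N^{-1/2}$, then $\|\bone_{G_1}\operatorname{osc}_QW\|_*\lesssim aN^{-1/2}$. For $t_0\le t-a<t\le T$,
\[
\big\|\bone_{G_1}\big(W(t,\Lambda_t)-W(t-a,\Lambda_{t-a})\big)\big\|_*\lesssim N^{-1/2}\big(a^{3/4}+N^{-1/10}a^{1/2}+at^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
The Dvoretzky--Kiefer--Wolfowitz inequality gives the bound on $\cE_0$. The first term of \eqref{eq:W} is $O(\cE_0)$, and its increments are at most $\cE_0(|x-x'|+|\sqrt t-\sqrt{t'}|)$. It therefore satisfies all three estimates.

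Consider the increment of the second term between $(t',x')$ and $(t,x)$, where $t'\le t$, and let $d$ be the distance between these points. The increment is the terminal value of a continuous martingale with quadratic variation at most $N^{-1}\int_0^t\langle\Psi_s^2,\mu^N_s\rangle\,ds$, where
\[
\Psi_s(z):=\Phi\Big(\frac{z-x}{\sqrt{t-s}}\Big)-\Phi\Big(\frac{z-x'}{\sqrt{t'-s}}\Big)\bone_{\{s<t'\}} .
\]
We have $|\Psi_s|\le1$ and, for $v:=t-s\ge2d^2$,
\begin{equation}\label{eq:kernel}
|\Psi_s(z)|\lesssim\Big(\frac{|x-x'|}{\sqrt v}+\frac{t-t'}v\Big)e^{-(z-x)^2/8v}.
\end{equation}
On an event where the quadratic variation is at most $\varsigma^2$, the increment has Gaussian tails at scale $\varsigma$. By \eqref{eq:kernel}, we may always take $\varsigma^2\lesssim N^{-1}d^2\log(2+1/d)$. At a single point, the quadratic variation is at most $T/N$. Dyadic chaining gives continuity, and shows that the supremum over each $[0,T]\times[j,j+1]$ has norm $O(N^{-1/2})$. A union bound over $j$ proves the first estimate.

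On $G_1$ we have $|C^N-C|\le N^{-2/5}$, and $C_{xx}$ is bounded for $s\ge t_0/2$. Taking difference quotients of the convex function $C^N(s,\cdot)$ with step $N^{-1/5}$, we obtain
\begin{equation}\label{eq:density}
\mu^N_s([z,z+y])+\mu^N_s([\Lambda_s-y,\infty))\lesssim y+N^{-1/5},\qquad s\ge t_0/2,\ z\ge r,\ y>0 .
\end{equation}
For $(t,x)\in\cS(t_0)$, the squared Gaussian factor in \eqref{eq:kernel} thus has $\mu^N_s$-integral $O(\sqrt v+N^{-1/5})$. This bound also holds for $s<t_0/2$, since then $v\ge t_0/2$. Hence
\[
\varsigma^2\lesssim N^{-1}d^2\big(1+N^{-1/5}\log(2+1/d)\big)\qquad\text{on }G_1,
\]
and chaining proves the second estimate.

Finally, take $t'=t-a$, $x=\Lambda_t$ and $x'=\Lambda_{t'}$, so that $|x-x'|\lesssim a$ and $d^2\lesssim a$. For $v\le2d^2$ we have $|\Psi_s(z)|\lesssim\exp(-((\Lambda_s-z)^+)^2/ca)$. For larger $v$, the prefactor in \eqref{eq:kernel} is $O(a/v)$. By \eqref{eq:density},
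\[
N\varsigma^2\lesssim a\big(\sqrt a+N^{-1/5}\big)+\int_a^\infty\frac{a^2}{v^2}\big(\sqrt v+N^{-1/5}\big)\,dv\lesssim a^{3/2}+N^{-1/5}a,
\]
which gives the last estimate.
\end{proof}

\end{document}
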